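\documentclass[reqno,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Conditional uncorrelation and total covariance]{A note on conditional uncorrelation, independence, and the law of total covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaworski, Jelito and Pitera proved that two random variables with a sufficiently regular joint density are independent exactly when they are uncorrelated on every quantile set. We derive this theorem by applying the law of total covariance twice, each time to a rectangle cut into two pieces. The proof involves no densities, no differentiation and no characterisation theorems, and it is valid for arbitrary distributions. A short induction gives the multivariate version. Two examples show why certain conditioning sets cannot be left out.
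\end{abstract}

\maketitle

\section{Introduction}

A single covariance cannot certify independence, but a family of conditional covariances can. \cite{JJP} proved that $X$ and $Y$ are independent if and only if they stay uncorrelated whenever each of them is confined between two of its quantiles. They assume a joint density, full support, bijective marginal distribution functions and a continuous copula density. Their proof writes the conditional covariance as a fourfold integral, symmetrises the integrand, and differentiates in each of the four quantile levels. This gives a functional equation for the copula density, which is then integrated. For statistical applications of the theorem, see \cite{PJPW}.

A second proof is due to \cite{Tar}, who conditions on products of intervals and removes all regularity assumptions. He also treats half-lines, and traces the question to Problem~6327 in \cite{AMM}, which we know only through his account. For positive $Y$, he reweights the conditional law of $X$ by $Y$, identifies two Radon--Nikodym derivatives, and twice invokes the theorem of \cite{NRZ} that truncated means determine a distribution. A separate argument compares the null sets of the measures involved, and further steps remove the positivity and integrability assumptions.

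In this note we show that one textbook identity is enough. Cut a rectangle in two along the line $x=s$. If the covariance of $X$ and $Y$ vanishes on the rectangle and on both pieces, then the law of total covariance forces the covariance of $\ind_{\{X\leq s\}}$ and $Y$ to vanish on the rectangle. A second cut replaces $Y$ by $\ind_{\{Y\leq t\}}$, and uncorrelated indicators are independent. The plan of treating one variable at a time is already present in \cite{Tar}, whose Equation~(11) is essentially our intermediate conclusion. What we add, and have not seen elsewhere, is that each of the two stages follows from a single cut. The only analysis left is a passage to the limit along increasing events.

Section~\ref{S:prel} fixes the notation and verifies the identity. Section~\ref{S:main} contains the theorem, its proof and the multivariate extension, and Section~\ref{S:examp} gives the examples. Our descriptions and numbering of earlier results follow the arXiv versions of the cited papers.

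\section{Preliminaries}\label{S:prel}

Throughout, $X$ and $Y$ are arbitrary real random variables on a probability space $(\Omega,\mathcal F,\bP)$. We write $F_X$ for the distribution function of $X$ and $Q_X(u):=\inf\{x: F_X(x)\geq u\}$, $u\in(0,1)$, for its quantile function, and likewise for $Y$. A {\it rectangle} is an event of positive probability of the form
\[
A=\{X\in I,\ Y\in J\},
\]
where $I$ and $J$ are bounded intervals, with or without their endpoints. It is a {\it quantile set} if $I=[Q_X(p_1),Q_X(q_1)]$ and $J=[Q_Y(p_2),Q_Y(q_2)]$, where $0<p_i<q_i<1$ for $i=1,2$.

For random variables $U$ and $V$ bounded on an event $A$ of positive probability, put
\[
\Cov_A[U,V]:=\bE[UV| A]-\bE[U| A]\,\bE[V| A].
\]
Under the assumptions of \cite{JJP}, every choice of quantile levels gives an event of positive probability on which $X$ and $Y$ have positive variances. Their condition of zero conditional correlation is therefore the same as $\Cov_A[X,Y]=0$.

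Our only tool is the classical law of total covariance for two groups. Suppose that an event $B$ splits $A$ into parts $A_1:=A\cap B$ and $A_2:=A\setminus B$, with $\lambda:=\bP[B| A]\in(0,1)$. Writing $u_i:=\bE[U| A_i]$ and $v_i:=\bE[V| A_i]$, we have
\begin{align*}
\Cov_A[U,V]&-\lambda\Cov_{A_1}[U,V]-(1-\lambda)\Cov_{A_2}[U,V]\\
&=\lambda u_1v_1+(1-\lambda)u_2v_2-\big(\lambda u_1+(1-\lambda)u_2\big)\big(\lambda v_1+(1-\lambda)v_2\big)\\
&=\lambda(1-\lambda)(u_1-u_2)(v_1-v_2).
\end{align*}
The special case $U=\ind_B$ reads $\Cov_A[\ind_B,V]=\lambda(1-\lambda)(v_1-v_2)$. Hence
\begin{equation}\label{eq:total}
\Cov_A[U,V]=\lambda\Cov_{A_1}[U,V]+(1-\lambda)\Cov_{A_2}[U,V]+(u_1-u_2)\Cov_A[\ind_B,V].
\end{equation}

\section{Main result}\label{S:main}

The equivalence of (i) and (ii) below is Theorem~1 of \cite{JJP}, stated without its regularity assumptions.

\begin{theorem}\label{th:main}
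For any real random variables $X$ and $Y$, the following are equivalent:
\begin{enumerate}
\item[(i)] $X$ and $Y$ are independent;
\item[(ii)] $\Cov_A[X,Y]=0$ for every quantile set $A$;
\item[(iii)] $\Cov_A[X,Y]=0$ for every rectangle $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(i). For random variables $U$ and $V$ bounded on each rectangle, write $U\sim V$ if $\Cov_A[U,V]=0$ for every rectangle $A$. This relation is symmetric. We claim that, for $U\in\{X,Y\}$ and $s\in\bR$,
\begin{equation}\label{eq:cut}
U\sim V\quad\Longrightarrow\quad \ind_{\{U\leq s\}}\sim V.
\end{equation}
Indeed, take a rectangle $A$ and let $B:=\{U\leq s\}$. If $\bP[B| A]\in\{0,1\}$, then $\ind_B$ is almost surely constant on $A$, so $\Cov_A[\ind_B,V]=0$. Otherwise $A_1$ and $A_2$ are rectangles as well, so all three covariances of $U$ and $V$ in~\eqref{eq:total} vanish. Since $u_1\leq s<u_2$, we again get $\Cov_A[\ind_B,V]=0$.

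Now fix $s,t\in\bR$ and apply~\eqref{eq:cut} twice:
\[
X\sim Y\quad\Longrightarrow\quad \ind_{\{X\leq s\}}\sim Y\quad\Longrightarrow\quad \ind_{\{X\leq s\}}\sim\ind_{\{Y\leq t\}}.
\]
Thus, for every rectangle $A$,
\[
\bP[X\leq s,\,Y\leq t\,|\, A]=\bP[X\leq s\,|\, A]\;\bP[Y\leq t\,|\, A].
\]
Taking $A=\{|X|\leq k,\,|Y|\leq k\}$ and letting $k\to\infty$, we obtain $\bP[X\leq s,\,Y\leq t]=F_X(s)F_Y(t)$, which is (i).

\smallskip
(i)$\Rightarrow$(ii). On $A=\{X\in I,\,Y\in J\}$, independence gives $\bE[X^aY^b| A]=\bE[X^a| X\in I]\,\bE[Y^b| Y\in J]$ for $a,b\in\{0,1\}$. Hence $\Cov_A[X,Y]=0$.

\smallskip
(ii)$\Rightarrow$(iii). If $F_X$ and $F_Y$ are bijections of $\bR$ onto $(0,1)$, then every interval $[a,b]$ with $a<b$ is a quantile interval and endpoints carry no mass. Every rectangle is then a quantile set up to a null event, so the theorem of \cite{JJP} is already proved.

For general distributions, we approximate a rectangle $A=\{X\in I,\,Y\in J\}$ from inside. Let $p$ be the probability that $X$ lies to the left of $I$, and let $q:=p+\bP[X\in I]$. For small $\varepsilon>0$, the points $a:=Q_X(p+\varepsilon)$ and $b:=Q_X(q-\varepsilon)$ satisfy $a\leq b$ and
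\[
\bP[X<a]\leq p+\varepsilon\leq\bP[X\leq a],\qquad \bP[X<b]\leq q-\varepsilon\leq \bP[X\leq b].
\]
So $a$ is not to the left of $I$ and $b$ is not to the right of $I$, that is, $[a,b]\subset I$. Moreover, $\bP[a\leq X\leq b]\geq\bP[X\in I]-2\varepsilon$. Doing the same for $J$, we get a quantile set $A^\varepsilon\subset A$ with $\bP[A\setminus A^\varepsilon]\leq4\varepsilon$. As $X$ and $Y$ are bounded on $A$, it follows that $\Cov_A[X,Y]=\lim_{\varepsilon\to0}\Cov_{A^\varepsilon}[X,Y]=0$.
\end{proof}

\begin{remark}[Closed intervals]
The indicator of a bounded interval is a pointwise limit of indicators of uniformly bounded intervals $[a,b]$ with $a<b$. By bounded convergence, it suffices to assume (iii) for such intervals, which recovers the bounded-interval statement in Theorem~1 of \cite{Tar}. We do not reprove his variant for half-lines, which is not part of the theorem of \cite{JJP}.
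\end{remark}

\begin{remark}[Nine covariances suffice at a given point]\label{rem:nine}
For fixed $A$, $s$ and $t$, the two cuts involve only nine sets: $A$, $A\cap\{Y\leq t\}$, $A\cap\{Y>t\}$, and the two parts into which $\{X\leq s\}$ splits each of these. If $X$ and $Y$ are square integrable, then~\eqref{eq:total} needs no boundedness and we may take $A=\Omega$. In that case, if $\bP[X\leq s,\,Y\leq t]\neq F_X(s)F_Y(t)$, then $X$ and $Y$ are correlated on the whole plane, or on one of the four half-planes or four quadrants determined by $(s,t)$.
\end{remark}

The same cuts give the multivariate result, which is Theorem~5 of \cite{JJP}; see also Theorem~2 of \cite{Tar}. Both papers present the argument for three variables, while here it is just as short for any number. Rectangles and quantile sets for $(X_1,\ldots,X_n)$ are defined as in Section~\ref{S:prel}, with one interval for each coordinate.

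\begin{theorem}\label{th:multi}
Real random variables $X_1,\ldots,X_n$ are jointly independent if and only if $\Cov_A[X_i,X_j]=0$ for all $i\neq j$ and every quantile set $A$ of $(X_1,\ldots,X_n)$.
\end{theorem}

\begin{proof}
Under independence, conditional expectations on $A$ factorise as before, so the covariances vanish. Conversely, suppose that they vanish on quantile sets. Approximating each of the $n$ intervals from inside, we see that they vanish on all rectangles. Fix $s_1,\ldots,s_n\in\bR$ and put $B_i:=\{X_i\leq s_i\}$. The proof of~\eqref{eq:cut} applies word for word to $U\in\{X_1,\ldots,X_n\}$, so two cuts give
\begin{equation}\label{eq:pair}
\bP[B_i\cap B_j| A]=\bP[B_i| A]\,\bP[B_j| A]
\end{equation}
for all $i\neq j$ and every rectangle $A$.

We show by induction on $|S|$ that $\bP[\bigcap_{l\in S}B_l]=\prod_{l\in S}\bP[B_l]$ for all $S\subset\{1,\ldots,n\}$. This is trivial for $|S|\leq1$. Otherwise, choose distinct $i,j\in S$ and let $C:=\bigcap_{l\in S\setminus\{i,j\}}B_l$, an empty intersection being $\Omega$. By the induction hypothesis, $\bP[C]=\prod_{l\in S\setminus\{i,j\}}\bP[B_l]$. If this number is zero, both sides of the desired equality vanish. If not, take $A=C\cap\{\max_l|X_l|\leq k\}$ in~\eqref{eq:pair} and let $k\to\infty$ to get
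\[
\bP[B_i\cap B_j| C]=\bP[B_i| C]\,\bP[B_j| C]=\bP[B_i]\,\bP[B_j].
\]
The last equality uses the induction hypothesis for $S\setminus\{j\}$ and $S\setminus\{i\}$. Multiplying by $\bP[C]$ completes the induction. The case $S=\{1,\ldots,n\}$ says that the joint distribution function factorises.
\end{proof}

\section{Examples}\label{S:examp}

The proofs use a large rectangle together with its pieces and, in higher dimensions, they condition on all coordinates. The following examples show that neither feature can be dropped.

\begin{example}[Small rectangles are not enough]
Let $(X,Y)$ be uniform on $[0,1]^2\cup[2,3]^2$. A rectangle with sides shorter than $1$ meets only one of the two squares, so $X$ and $Y$ are independent on it. Similarly, for $s=t=3/2$, each half-plane and quadrant in Remark~\ref{rem:nine} either has probability zero or selects a single square. Among the nine sets, only $\Omega$ detects the dependence: with $B=\{X\leq 3/2\}$, identity~\eqref{eq:total} gives $\Cov_\Omega[X,Y]=(-2)\cdot(-\tfrac12)=1$. In particular, although Theorem~\ref{th:main} needs no assumption on the support, the local variant in Remark~3 of \cite{JJP} does need one.
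\end{example}

\begin{example}[Conditioning on pairs is not enough]
Consider the classical pairwise independent triple in which $X_1$ and $X_2$ are independent symmetric signs and $X_3:=X_1X_2$. Each pair is uncorrelated on all of its own two-dimensional quantile sets. However, the levels $p_1=p_2=1/4$, $p_3=2/3$ and $q_1=q_2=q_3=3/4$ give the three-dimensional quantile set $A=\{X_3=1\}$. On this set $X_1=X_2$ and $\Cov_A[X_1,X_2]=1$, so the criterion of Theorem~\ref{th:multi} detects the failure of joint independence.
\end{example}

\begin{thebibliography}{5}

\bibitem[Chernoff et~al.(1981)]{AMM}
Chernoff, P.~R., M\'ori, T.~F., Szanto, S., Erugin, N.~P. and Evans, R.~J. (1981), `Advanced problems: 6326--6329', {\it The American Mathematical Monthly} {\bf 88}, 68--69.

\bibitem[Jaworski et~al.(2024)]{JJP}
Jaworski, P., Jelito, D. and Pitera, M. (2024), `A note on the equivalence between the conditional uncorrelation and the independence of random variables', {\it Electronic Journal of Statistics} {\bf 18}(1), 653--673. Preprint (2022): arXiv:2210.16655.

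\bibitem[Navarro et~al.(1998)]{NRZ}
Navarro, J., Ruiz, J.~M. and Zoroa, N. (1998), `A unified approach to characterization problems using conditional expectations', {\it Journal of Statistical Planning and Inference} {\bf 69}(2), 193--207.

\bibitem[P\k{a}czek et~al.(2024)]{PJPW}
P\k{a}czek, K., Jelito, D., Pitera, M. and Wy{\l}oma\'nska, A. (2024), `Conditional correlation estimation and serial dependence identification', arXiv:2406.14650.

\bibitem[Tar{\l}owski(2024)]{Tar}
Tar{\l}owski, D. (2024), `Conditional uncorrelation equals independence', arXiv:2406.01849.

\end{thebibliography}

\end{document}
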